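# OPTIMAL ACCURACY OF PROXIMAL POINT METHODS WITH ERRORS FOR THE NEAREST ZERO UNDER AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how accurately the zero of a maximal monotone operator nearest to a given point can be computed from $N$ resolvent evaluations with errors of norm at most $\delta\le1$. We assume a linear error bound with a fixed constant $\kappa\ge1$, and that the step sizes and the initial distance are at most one. In dimension $d\ge2$, once $N$ exceeds a fixed polynomial in $d/\delta$, the best worst-case accuracy of a randomized method is of order $\min\{\delta^{1/3},k^{3/4}\delta^{1/2}\}$, where $k=\max\{1,d/\log N\}$. For subdifferentials, the exponent $3/4$ becomes $1/2$. In infinite dimension, the order is $\delta^{1/3}$ once $N\ge\delta^{-2/3}$, and it is attained by Shehu's proximal point algorithm with inertial terms and errors.

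*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 90C60.

*Key words and phrases.* proximal point algorithm; errors; nearest zero; lower bounds; Hilbert spaces.

## 1. INTRODUCTION

Let $H$ be a real Hilbert space of dimension $d\in\{2,3,\dots,\infty\}$. Let $A:H\to2^H$ be maximal monotone, with resolvents $J^A_\gamma:=(I+\gamma A)^{-1}$ and nonempty zero set $Z:=A^{-1}(0)$. Given $u\in H$, we consider the problem of computing the nearest zero

$$z:=P_Zu.\tag{1.1}$$

The proximal point algorithm [17] converges weakly to some zero, but it may fail to converge strongly [9]. Kamimura and Takahashi [10] and Xu [21] obtained strong convergence to $z$ by anchoring the iterates at $u$, and Boikanyo and Moroşanu [6] allowed nonsummable errors. In [19], Shehu added the inertial term of Alvarez and Attouch [1] and studied

$$x_{n+1}=\alpha_nu+(1-\alpha_n)J^A_{\gamma_n}\big(x_n+\beta_n(x_n-x_{n-1})\big)+e_n,\tag{1.2}$$

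where $\alpha_n\in(0,1)$, $\beta_n\ge0$, $\sup\beta_n<1$ and $\beta_n\|x_n-x_{n-1}\|\le\epsilon_n$. He proved that $x_n\to z$ if $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\inf\gamma_n>0$, $\epsilon_n=o(\alpha_n)$, and the errors are summable or $o(\alpha_n)$.

This leaves open how much accuracy the errors cost, and whether another method could lose less. A uniform answer requires some regularity (see Remark 3.5). We use the linear error bound

$$\operatorname{dist}(x,Z)\le\kappa\|v\|\qquad\text{whenever }v\in A(x).\tag{1.3}$$

Under a bound of this kind, Barros, Guigues, Behling and Santos [3] obtained the rate $O(\sqrt{\alpha_n})$ for exact anchored iterations. Le, Mordukhovich and Théra [12] used regularization to find approximate solutions under bounded nonsummable errors. The estimates for inexact anchored methods in [13, 22], and the lower bounds for exact methods in [15], concern the residual rather than the distance to $z$. We know of no earlier lower bound for (1.1) under (1.3) with bounded errors.

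Our aim in this paper is to find the best accuracy over all methods, deterministic or randomized, that evaluate $N$ resolvents with errors of norm at most $\delta\le1$. We normalize by $\gamma_n\le1$, $\kappa\ge1$ and $\|u-z\|\le1$, and put

$$k:=\max\{1,d/\log N\}.$$

For finite $d$ and $N\ge C(d/\delta)^{24}$, we prove that this accuracy is, up to constants depending on $\kappa$,

$$\begin{aligned}&\min\{\delta^{1/3},\,k^{3/4}\delta^{1/2}\}&&\text{for maximal monotone operators},\\&\min\{\delta^{1/3},\,k^{1/2}\delta^{1/2}\}&&\text{for subdifferentials}.\end{aligned}$$

The lower bounds hold for every $N\ge2$, and also for $d=\infty$. The iteration (1.2), started at $u$, reaches accuracy of order $\delta^{1/3}$ within $\delta^{-2/3}$ steps, and no choice of its parameters guarantees more, even in the plane. Hence (1.2) is optimal in infinite dimension. In finite dimension, and in the above range of $N$, it is optimal for monotone operators exactly when $k$ is at least of order $\delta^{-2/9}$.

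The closest techniques come from convex minimization with erroneous function values. Belloni, Liang, Narayanan and Rakhlin [5] showed that accuracy $\varepsilon$ can be reached in polynomial time with errors of size $\varepsilon/d$. Singer and Vondrák [20] and Risteski and Li [16] proved lower bounds by hiding a random direction, and we use that idea too. Our examples must, however, hide the direction from a vector-valued oracle while preserving monotonicity and (1.3). The exponent $3/4$ comes from a nonexpansive retraction onto a convex set that is thin on many scales.

## 2. PRELIMINARIES

Throughout, $c>0$ denotes an absolute constant and $C$ a constant depending only on $\kappa$; both may change from line to line. We write $s_+=\max\{s,0\}$, and $\iota_S$ is the indicator function of $S$. The first two lemmas are standard.

**Lemma 2.1** ([4, 11]).

(i) *Resolvents are nonexpansive, and $\|J_\gamma^Ax-p\|^2+\|x-J_\gamma^Ax\|^2\le\|x-p\|^2$ for $p\in Z$.*

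(ii) *If $T:H\to H$ is nonexpansive, then $\{(\frac{y+Ty}2,\frac{y-Ty}2):y\in H\}$ is the graph of a maximal monotone operator. Its zero set is the set of fixed points of $T$, which is closed and convex.*

(iii) *A nonexpansive map from a subset of $H$ into $H$ has a nonexpansive extension to $H$.*

(iv) *If $f$ is proper, lower semicontinuous and convex, then $\widehat f(x):=\min_w\{f(w)+\frac12\|x-w\|^2\}$ is convex, and its gradient $I-J_1^{\partial f}$ is $1$-Lipschitz.*

**Lemma 2.2** ([2]). *If $a$ is uniformly distributed on the unit sphere of $\mathbb R^n$, $y\in\mathbb R^n$ and $0<\theta\le\frac12$, then $\mathbb P(|\langle a,y\rangle|>\theta\|y\|)\le2e^{-n\theta^2/2}$.*

In the next two lemmas, $d<\infty$ and $B$ is a closed ball of radius one in $H$. They give a version of the result of [5] that allows adaptively chosen errors and trades their size against the number of evaluations. The argument through minimax duality and information gain follows [7, 8, 18].

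**Lemma 2.3.** *Let $L\ge1$, and let $G_1,G_2:B\to[1,\infty)$ be convex and $L$-Lipschitz with $\min G_2\ge4\min G_1$. Let $\nu$ be the probability measure on $B$ with density proportional to $G_2^{-2d-2}$. Then, for $0<\lambda\le\frac14$,*

$$\nu\{|\log(G_2/G_1)|>\lambda\}\ge\frac{\lambda}{8L}e^{-6(d+1)\lambda}.$$

*Proof.* Put $r=2d+2$, $U=\log(G_2/G_1)$ and $\chi=\min\{1,(2-|U|/\lambda)_+\}$. The function $U$ is $2L$-Lipschitz. Let $\zeta$ minimize $G_1$. Where $\chi\ne0$, we have $G_1\ge e^{-1/2}G_2\ge2G_1(\zeta)$, so $\langle\nabla G_1(x),x-\zeta\rangle\ge G_1(x)/2$ by convexity. Thus the Lipschitz field $V(x)=G_1(x)^{-r}\chi(x)(x-\zeta)$ satisfies, almost everywhere,

$$\operatorname{div}V\le G_1^{-r}\Big(-\chi+\frac{4L}{\lambda}\mathbf 1_{\{\lambda<|U|<2\lambda\}}\Big).$$

Its outward flux through $\partial B$ is nonnegative. Integrating, and using $G_1^{-r}=e^{rU}G_2^{-r}$, we get

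$$e^{-r\lambda}\,\nu\{|U|\le\lambda\}\le\frac{4L}{\lambda}e^{2r\lambda}\,\nu\{|U|>\lambda\}.$$

The two measures add up to one, and the claim follows. □

**Lemma 2.4.** *Let $1\le b\le L$ and $0<\eta\le\frac1{100}$. There is a randomized procedure that always asks for at most $d(L/\eta)^5e^{144d\eta}$ function values, returns a point $\hat x\in B$, and has the following property. Suppose that $G:B\to[1,\infty)$ is convex and $L$-Lipschitz with $\min G\le b$. Suppose also that the answer at each query $x$, which may depend on all earlier queries, is within $\eta G(x)$ of $G(x)$. Then $\mathbb EG(\hat x)\le10b$.*

*Proof.* Note that $G\le3L$. Let $X\subset B$ be an $(\eta/L)$-net with $|X|\le(3L/\eta)^d$. We restrict queries and outputs to $X$, and round every answer to the nearest multiple of $\eta$ in $[0,4L]$. The rounded answer $Y$ at $x$ satisfies $|Y-G(x)|\le2\eta G(x)$.

Call a function $G$ together with a rule for answering an *instance*. There are finitely many deterministic procedures with at most $n$ queries, and the loss $G(\hat x)$ is bounded. By the minimax theorem, it suffices to find a deterministic procedure with average loss at most $10b$ for each finitely supported distribution on instances.

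Fix such a distribution, and attach to each instance a point $\zeta\in X$ with $G(\zeta)\le2b$. At a given step, condition on the past answers, and put $\bar G=\mathbb EG$ and $G_\zeta=\mathbb E[G\mid\zeta]$. If $\min\bar G<8b$, stop and return a point of $X$ where $\bar G\le9b$.

Otherwise, apply Lemma 2.3 with $\lambda=12\eta$ to each pair $(G_\zeta,\bar G)$. The measure $\nu$ does not depend on $\zeta$. Averaging over $\zeta$, and then moving to a nearest point of the net, we find $x\in X$ such that

$$\mathbb P\big(|\log(\bar G(x)/G_\zeta(x))|>10\eta\big)\ge\frac{3\eta}{2L}e^{-72(d+1)\eta}.$$

Query this $x$. On the displayed event, $|G_\zeta(x)-\bar G(x)|\ge4\eta(G_\zeta(x)+\bar G(x))$, and so $|\mathbb E[Y\mid\zeta]-\mathbb EY|\ge4\eta$. The corresponding laws of $Y$ then have total variation distance at least $\eta/L$. By Pinsker's inequality, the mutual information between $Y$ and $\zeta$ is at least

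$$I_0:=3(\eta/L)^3e^{-72(d+1)\eta}.$$

The entropy of $\zeta$ is at most $\log|X|$. By the chain rule, an $n$-th query is therefore made with probability at most $\log|X|/(nI_0)$. In that case return any point of $X$. The average loss is at most $9b+3L\log|X|/(nI_0)$. It remains to take $n=\lceil3L\log|X|/I_0\rceil\le d(L/\eta)^5e^{144d\eta}$. □

## 3. PROPOSED METHODS

This section specifies the operators and methods under consideration and describes a method for finite dimension. Fix $\kappa\ge1$, $0<\delta\le1$ and $N\ge2$, and write $D(x):=\operatorname{dist}(x,Z)$.

**Assumption 3.1.** (a) $A$ is maximal monotone, $Z\neq\emptyset$, and (1.3) holds. (b) $D(u)\le1$.

We denote by $\mathcal M$ the class of these operators. The subclass $\mathcal S$ consists of those that are subdifferentials of proper lower semicontinuous convex functions.

**Assumption 3.2.** (a) A *method* makes at most $N$ queries $(y_n,\gamma_n)\in H\times(0,1]$ and returns a point $\hat x$. Its choices are measurable functions of the earlier answers and of a random seed. It knows $u,\kappa,\delta$ and $N$.

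(b) An *oracle* answers the $n$-th query by a point within distance $\delta$ of $J^A_{\gamma_n}y_n$. The answer is a measurable function of the queries made so far.

In the spirit of [14], the optimal accuracy on $\mathcal C\in\{\mathcal M,\mathcal S\}$ is

$$\mathcal E(\mathcal C):=\inf_{\text{methods}}\ \sup_{A\in\mathcal C,\ \text{oracles}}\ \mathbb E\|\hat x-z\|.$$

Running (1.2) with such an oracle gives $\|e_n\|\le\delta$. Our first algorithm uses this iteration, with a different anchor, to estimate distances to $Z$.

**Algorithm 3.3.** (S.0) Given $y$ with $D(y)\le2$, set $x_1=y$.

(S.1) For $n=1,\dots,\lceil2/\delta\rceil$, let $\tilde w_n$ be the answer to $(x_n,1)$, and set $x_{n+1}=(y+n\tilde w_n)/(n+1)$.

(S.2) Return, as $\Pi(y)$, the first $\tilde w_n$ that minimizes $\|y-\tilde w_n\|+2\kappa\|x_n-\tilde w_n\|$.

The second algorithm is for $d<\infty$. Let $B$ be the closed unit ball centered at $u$. The input is a number $h\in[\delta,1]$ and a routine that approximates a penalty function $F:B\to\mathbb R$. Both are chosen later.

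**Algorithm 3.4.** (S.0) Set $\eta=1/(300k)$, $b=2(1+\kappa)^2+2$ and $L=b/h^2$.

(S.1) For each $q\in h\mathbb Z\cap[0,1]$, run the procedure of Lemma 2.4, with a fresh seed, on the approximate values of $G_q:=(F-q)/h+b-1$.

(S.2) Approximate $F$ at the points so obtained, and return one with the least computed value.

**Remark 3.5.** Neither (1.3) nor the bound on $\gamma_n$ can simply be dropped. If $\|p-u\|=1$, the operators $0$ and $\delta\,\partial\|\cdot-p\|$ have resolvents within $\delta$ of each other for $\gamma\le1$, but their nearest zeros are $u$ and $p$. If $\gamma$ were unrestricted, a single query would give accuracy arbitrarily close to $\delta$, because $J_\gamma^Au\to z$ as $\gamma\to\infty$.

## 4. CONVERGENCE ANALYSIS

Our main result is the following.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, the following hold.*

(a) *For $2\le d\le\infty$, we have $\mathcal E(\mathcal M)\ge c\min\{\delta^{1/3},k^{3/4}\delta^{1/2}\}$.*

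(b) *If $N\ge\delta^{-2/3}$, then $\mathcal E(\mathcal M)\le C\delta^{1/3}$, and (1.2) attains this bound.*

(c) *If $d<\infty$ and $N\ge C(d/\delta)^{24}$, then $\mathcal E(\mathcal M)\le Ck^{3/4}\delta^{1/2}$.*

The upper bounds rest on the next three lemmas. The first adds inertial terms and errors to an estimate of the type proved in [3].

**Lemma 4.2.** *Let Assumption 3.1(a) hold. In (1.2), take $x_0=x_1=u$, $\gamma_n=1$ and $\alpha_n=(n+1)^{-r}$, where $0<r\le1$. If $\epsilon_n+\|e_n\|\le M\alpha_n^{3/2}$ for $1\le n\le n_0$, then*

$$\|x_n-z\|\le\big(\sqrt{1+\kappa^2}\,D(u)+2M\big)n^{-r/2},\qquad1\le n\le n_0+1.$$

*Proof.* Translate so that $z=0$. With $\alpha_0=1$, we have $(1-\alpha_n)\alpha_{n-1}\le\alpha_n$. Let $\bar x_n$ be the iterates without inertia or errors, and put $w=J_1^A\bar x_n$ and $v=\bar x_n-w$. Since $\langle u,p\rangle\le0$ on $Z$, (1.3) gives $\langle u,w\rangle\le\kappa\|u\|\|v\|$. By Lemma 2.1(i),

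$$\begin{aligned}\|\bar x_{n+1}\|^2&\le\alpha_n^2\|u\|^2+2\alpha_n(1-\alpha_n)\kappa\|u\|\|v\|+(1-\alpha_n)^2(\|\bar x_n\|^2-\|v\|^2)\\&\le(1-\alpha_n)^2\|\bar x_n\|^2+(1+\kappa^2)\alpha_n^2\|u\|^2.\end{aligned}$$

By induction, $\|\bar x_n\|^2\le(1+\kappa^2)\|u\|^2\alpha_{n-1}$. Moreover,

$$\|x_{n+1}-\bar x_{n+1}\|\le(1-\alpha_n)\|x_n-\bar x_n\|+M\alpha_n^{3/2}.$$

Since $\sqrt{1-\alpha_n}\le1-\alpha_n/2$, a second induction gives $\|x_n-\bar x_n\|\le2M\sqrt{\alpha_{n-1}}$. □

**Lemma 4.3.** *Let Assumption 3.1(a) hold, and put $\omega(y):=C(\delta+D(y)^{1/3}\delta^{2/3})$ with $C$ sufficiently large. The output of Algorithm 3.3 satisfies*

$$D(\Pi(y))\le\omega(y),\qquad\big|\,\|y-\Pi(y)\|-D(y)\,\big|\le\omega(y).$$

*Proof.* Translate so that $P_Zy=0$, and put $R=\|y\|=D(y)$. Let $w_n=J_1^Ax_n$, $v_n=x_n-w_n$ and $U_n=\|y-w_n\|+2\kappa\|v_n\|$. By (1.3),

$$D(w_n)\le U_n-R,\qquad R-D(w_n)\le\|y-w_n\|\le U_n.$$

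Step (S.2) computes $U_n$ to within $(1+2\kappa)\delta$. It therefore suffices to show that $\lambda:=\min_nU_n-R\le C(\delta+R^{1/3}\delta^{2/3})$. If $R<\delta$, this follows from $U_1\le(1+2\kappa)R$.

Otherwise let $n_0=\lfloor(R/\delta)^{2/3}\rfloor\in[1,2/\delta]$. For $n\le n_0$ we have $\delta\le3R(n+1)^{-3/2}$. Lemma 4.2, with anchor $y$, then gives $\|x_n\|\le CR/\sqrt n$ for $n\le n_0+1$. From $2R\|y-w_n\|\le R^2+\|y-w_n\|^2$ and $\|w_n\|\le\|x_n\|$, we get

$$2\langle y,w_n\rangle\le\|x_n\|^2+4\kappa R\|v_n\|-2R\lambda.$$

Consequently, for $n\le n_0$,

$$\begin{aligned}(n+1)^2\|x_{n+1}\|^2&\le\|y+nw_n\|^2+2n(n+1)\delta\|x_{n+1}\|\\&\le n^2\|x_n\|^2-n^2\|v_n\|^2+2n\langle y,w_n\rangle+CR^2\\&\le n^2\|x_n\|^2+CR^2-2nR\lambda.\end{aligned}$$

Summing gives $\lambda\le CR/(n_0+1)\le CR^{1/3}\delta^{2/3}$. □

**Lemma 4.4.** *Let Assumption 3.1 hold. In Algorithm 3.4, suppose that $F$ is convex and $(3/h)$-Lipschitz on $B$, and that*

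$$F(z)=D(u),\qquad F(x)\ge\|x-u\|+2D(x)-(b-2)h\quad(x\in B).$$

*Suppose that the routine is deterministic, uses at most $C/\delta$ queries, and approximates $F(x)$ to within $\eta(h+D(x))$. Then $\mathbb E\|\hat x-z\|\le C\sqrt h$. If $N\ge C(d/\delta)^{24}$, the algorithm uses at most $N$ queries.*

*Proof.* For $x\in B$, put $\Phi(x)=\|x-u\|+2D(x)-D(u)$ and $p=P_Zx$. Then $D(x)\le2$ and

$$\Phi(x)\ge D(x)+\big(\|p-u\|-D(u)\big),\qquad\|p-z\|^2\le\|p-u\|^2-D(u)^2\le4\big(\|p-u\|-D(u)\big).$$

Hence $\Phi(x)\ge D(x)$ and $\|x-z\|^2\le8\Phi(x)$.

For the value of $q$ with $0\le D(u)-q<h$, we have $G_q\ge1+\Phi/h$ and $G_q(z)\le b$. The computed values of $G_q$ thus have relative error at most $\eta$. Lemma 2.4 applies to this run, conditionally on the earlier runs. After (S.2), we obtain $\mathbb EG_q(\hat x)\le10b(1+\eta)/(1-\eta)\le11b$, and so $\mathbb E\|\hat x-z\|^2\le88bh$.

Finally, $e^{144d\eta}\le\sqrt N$ and $L/\eta\le Cd\delta^{-2}$. The number of queries is therefore at most $Cd^6\delta^{-12}\sqrt N$. □

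We turn to the lower bound. After a translation, we may assume that $u=(1,0,\dots,0)$ in a finite-dimensional subspace

$$H_0=\mathbb R\times E_1\times\dots\times E_m,\qquad\dim E_j=d_j,$$

whose factors are orthogonal. An operator on $H_0$ extends to $H$ as its product with the zero operator on $H_0^\perp$. This preserves membership in $\mathcal M$ or $\mathcal S$ and the nearest zero, and the extended resolvents act as the identity on $H_0^\perp$. We may therefore work in $H_0$.

Fix $\theta_j\in(0,\frac12]$, and let $a=(a_1,\dots,a_m)$ consist of unit vectors $a_j\in E_j$. We call $y=(y_0,y_1,\dots,y_m)$ *$a$-typical* if $|\langle y_j,a_j\rangle|\le\theta_j\|y_j\|$ for $1\le j\le m$.

**Lemma 4.5.** *Suppose that $4(N+1)\sum_je^{-d_j\theta_j^2/2}\le1$. Let $\rho>0$, and let $(\gamma,y)\mapsto Q_\gamma y$ be a continuous map independent of $a$. Suppose that for each $a$ there is $A_a\in\mathcal C$ such that:*

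(i) *$\|J_\gamma^{A_a}y-Q_\gamma y\|\le\delta$ for all $a$-typical $y$ and all $\gamma\in(0,1]$;*

(ii) *the $E_1$-component of the nearest zero of $A_a$ is $\rho a_1$.*

*Then $\mathcal E(\mathcal C)\ge\rho/4$.*

*Proof.* Run a given method with the answers $Q_\gamma y$, and choose the $a_j$ uniformly and independently of this run. By Lemma 2.2, all queries and the output are $a$-typical with probability at least $\frac12$. Fix an $a$ for which this holds with probability at least $\frac12$ over the seed.

Let the oracle for $A_a$ answer $Q_\gamma y$ at $a$-typical points and exactly elsewhere. On the above event the two runs coincide. An $a$-typical output is at distance at least $\rho\sqrt{1-\theta_1^2}\ge\rho/2$ from the nearest zero. □

**Lemma 4.6.** *We always have $\mathcal E(\mathcal M)\ge\mathcal E(\mathcal S)\ge\sqrt\delta/6$.*

*Proof.* In $\mathbb R^2$, let $\rho=\sqrt\delta/3$, $S=[-\rho^2,\rho^2]\times[-\rho,\rho]$ and $f_\pm(t,s)=(t\mp\rho s)^2+\iota_S(t,s)$. Each function has minimum zero and dominates the squared distance to its minimizers. By convexity, this implies (1.3) with $\kappa=1$.

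The smooth parts have gradients of norm at most $6\rho^2\le\delta$ on $S$. Hence $P_Sy$ is an admissible answer to every query $(y,\gamma)$, for both functions. The minimizers nearest to $(1,0)$ have $s=\pm\rho/(1+\rho^2)$, so they are at least $\rho$ apart. □

The next lemma is the main construction. We take the projection onto a convex set $K$ and perturb it so that it can also fix a hidden point outside $K$. The perturbation is divided among $m$ blocks, each of which serves one range of scales.

**Lemma 4.7.** *Let $m\ge1$, $\theta=4^{-m}/32$, $\theta_j=2^j\theta$ and $0<h\le\theta^2$. If*

$$2^8h^{3/2}+2^{27}\theta^3h\le\delta,\tag{4.1}$$

*then there are $Q_\gamma$ and $A_a\in\mathcal M$ that satisfy (i) and (ii) of Lemma 4.5 with $\rho=\sqrt h/2$.*

*Proof.* **Step 1: the zero set.** For $1\le j\le m$, put

$$h_j=2^{-j}h,\qquad\sigma_1=\frac{\sqrt h}{2\theta},\qquad\sigma_j=64^{j-1}\ (j\ge2),\qquad\mu_j=\frac{\sigma_j^2}{h_j},\qquad\rho_j=\frac{h_j}{\sigma_j\theta_j}.$$

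Then $\rho_1=\sqrt h/2$, and $\rho_j\le64\cdot256^{-j}\sqrt h$ for $j\ge2$. In particular, $\sum\rho_j^2\le h/2$ and $\rho_j\le\sigma_j/2$. Define $g_j(\xi)=\sigma_j\|\xi\|+\frac12\mu_j\|\xi\|^2$ on $E_j$, and let

$$K=\Big\{x:x_0+\sum_jg_j(x_j)\le0\Big\},\qquad p=(h,\rho_1a_1,\dots,\rho_ma_m),\qquad Z_a=\overline{\operatorname{conv}}(K\cup\{p\}).$$

For $x\in K$,

$$\langle u-p,x-p\rangle\le\sum_j\big(\rho_j-(1-h)\sigma_j\big)\|x_j\|+\sum_j\rho_j^2-h(1-h)\le0.$$

Hence $P_{Z_a}u=p$. Also $\operatorname{dist}(u,Z_a)\le1$, since $0\in K$.

**Step 2: the perturbation.** For $y\in H_0$, write $\pi=P_Ky$ and $w=y-\pi=(\tau,w_1,\dots,w_m)$. The optimality conditions are

$$\tau\ge0,\qquad w_j\in\tau\,\partial g_j(\pi_j),\qquad\tau\Big(\pi_0+\sum_jg_j(\pi_j)\Big)=0.\tag{4.2}$$

Thus $\pi_j$ and $w_j$ are nonnegative multiples of $y_j$. Moreover, $\|w_j\|\le\tau(\sigma_j+\mu_j\|\pi_j\|)$, with equality if $\pi_j\ne0$.

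Put $\tau_0=8h$, and for $1\le j\le m$ put

$$\ell_j=8\cdot4^j\theta\le\tfrac14,\qquad\tau_j=\frac{8\ell_j^2h_j}{64^{2(j-1)}}=2^{21-9j}\theta^2h.$$

Then $\tau_0>\tau_1>\dots>\tau_m$. Define

$$\phi_j(\tau)=\ell_j\sigma_j\big(\min\{\tau,\tau_{j-1}\}-\tau_j\big)_+,\qquad\Psi y=y-\sum_j\phi_j(\tau)a_j,\qquad v=\Psi y-\pi.$$

Since $\rho_j\ell_j\sigma_j=8h$, we have

$$\sum_j\rho_j\phi_j(\tau)=8h\big(\min\{\tau,8h\}-\tau_m\big)_+.\tag{4.3}$$

Also $\phi_1\le2^7h^{3/2}$, and $\phi_j\le\ell_j\sigma_j\tau_{j-1}=2^{27-j}\theta^3h$ for $j\ge2$. By (4.1),

$$\|v-w\|\le\delta/2.\tag{4.4}$$

**Step 3: for all $y,y'\in H_0$, we have $\|P_Ky-P_Ky'\|\le\|\Psi y-\Psi y'\|$.**

Assume that $\tau\ge\tau'$, and let $\Delta$ denote an unprimed quantity minus the primed one. By (4.2) and the strong convexity of $g_j$,

$$S_j:=\langle\Delta w_j,\Delta\pi_j\rangle-\Delta\tau\,\big(g_j(\pi_j)-g_j(\pi_j')\big)\ge\tfrac12(\tau+\tau')\mu_j\|\Delta\pi_j\|^2.\tag{4.5}$$

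The last condition in (4.2), together with $\pi,\pi'\in K$, gives $\langle\Delta w,\Delta\pi\rangle\ge\sum_jS_j$. Therefore

$$\|\Psi y-\Psi y'\|^2-\|\Delta\pi\|^2\ge(\Delta\tau)^2+\sum_j\Big(2S_j+\|\Delta v_j\|^2-2\Delta\phi_j\|\Delta\pi_j\|\Big),\tag{4.6}$$

where $0\le\Delta\phi_j\le\ell_j\sigma_j\Delta\tau$. If $\tau\le\tau_j$, then $\Delta\phi_j=0$ and the $j$-th summand is nonnegative. Suppose that $\tau>\tau_j$.

*Case 1: $j=1$.* Here (4.5) gives $S_1\ge4\ell_1^2\sigma_1^2\|\Delta\pi_1\|^2$. Hence $2\Delta\phi_1\|\Delta\pi_1\|\le(\Delta\tau)^2+S_1$.

*Case 2: $j\ge2$.* Here (4.5) gives $S_j\ge4\ell_j^2\|\Delta\pi_j\|^2$. We claim that

$$\sigma_j\Delta\tau\,\|\Delta\pi_j\|\le\|\Delta w_j\|\|\Delta\pi_j\|+S_j.\tag{4.7}$$

If $\pi_j=0$, this follows from the definition of $S_j$ and $g_j(\pi_j')\ge\sigma_j\|\Delta\pi_j\|$. If $\pi_j\ne0$, then

$$\|\Delta w_j\|\ge\|w_j\|-\|w_j'\|\ge\sigma_j\Delta\tau-\tau'\mu_j\|\Delta\pi_j\|,$$

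and (4.7) follows from (4.5).

Multiply (4.7) by $\ell_j$, and use $\|\Delta w_j\|\le\|\Delta v_j\|+\Delta\phi_j$ and $\ell_j\le\frac14$. This gives

$$2\Delta\phi_j\|\Delta\pi_j\|\le4\ell_j\|\Delta v_j\|\|\Delta\pi_j\|+4\ell_jS_j\le\|\Delta v_j\|^2+2S_j.$$

The right side of (4.6) is thus nonnegative.

**Step 4: if $y$ is $a$-typical, then $\|\pi-p\|\le\|\Psi y-p\|$ or $\|w\|\le\delta/2$.**

The first alternative is equivalent to $2\langle v,p-\pi\rangle\le\|v\|^2$. Put $s_j=\sigma_j\|\pi_j\|/h_j$. Then

$$g_j(\pi_j)=h_j(s_j+\tfrac12s_j^2),\qquad\langle w_j,\pi_j\rangle=\tau h_j(s_j+s_j^2),\qquad\phi_j\langle a_j,\pi_j\rangle\le\tau h_js_j.$$

Since $y$ is $a$-typical, we also have $\rho_j\langle w_j,a_j\rangle\le\rho_j\theta_j\|w_j\|\le\tau h_j(1+s_j)$. Using (4.2) and $\sum h_j\le h$, we obtain

$$\begin{aligned}\langle v,p-\pi\rangle&\le\tau h+\tau\sum_jh_j\big(1+2s_j-\tfrac12s_j^2\big)-\sum_j\rho_j\phi_j\\&\le4\tau h-\frac\tau2\sum_jh_j(s_j-2)^2-\sum_j\rho_j\phi_j.\end{aligned}$$

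If $\tau\ge8h$, this is at most $\tau^2/2\le\|v\|^2/2$. If $2\tau_m\le\tau\le8h$, it is nonpositive by (4.3).

So if the first alternative fails, then $0<\tau<2\tau_m$ and $(s_j-2)^2<8\cdot2^j$ for every $j$. In that case $1+s_j\le4\cdot2^j$. As $\sigma_1\le1$, it follows that

$$\|w\|\le2\tau_m\Big(1+\sum_j4\cdot2^j\,64^{j-1}\Big)\le\tfrac12\,128^m\tau_m=2^{25}\theta^3h\le\delta/2.$$

**Step 5: the operator.** Let $\Omega=\{y:\|P_Ky-p\|\le\|\Psi y-p\|\}$. This set contains $K$, on which $\Psi$ is the identity. By Step 3, the assignments

$$T(\Psi y)=P_Ky\quad(y\in\Omega),\qquad T(p)=p$$

are consistent and define a nonexpansive map. Extend it to $H_0$ by Lemma 2.1(iii), compose with $P_{Z_a}$, and call the result $T$ again. It takes values in $Z_a$ and fixes $K\cup\{p\}$. Its fixed point set is closed and convex, and hence equals $Z_a$.

Let $A_a$ be the operator given by Lemma 2.1(ii). Its zero set is $Z_a$. If $x^*\in A_a(x)$, then $x-x^*\in T(H_0)=Z_a$, so (1.3) holds with $\kappa=1$. By Step 1, $A_a\in\mathcal M$ and (ii) holds.

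Define $Q_\gamma x=P_Kx+(x-P_Kx)/(1+\gamma)$, which does not depend on $a$. Let $x$ be $a$-typical, and put

$$\pi=P_Kx,\qquad w=\frac{2(x-\pi)}{1+\gamma},\qquad y=\pi+w.$$

Then $y$ is $a$-typical, $P_Ky=\pi$ and $Q_\gamma x=\pi+w/2$. If $y\in\Omega$, then $v/2\in A_a(\pi+v/2)$, so

$$J_\gamma^{A_a}\Big(\pi+\frac{1+\gamma}2v\Big)=\pi+\frac v2.$$

By nonexpansiveness and (4.4), $\|J_\gamma^{A_a}x-Q_\gamma x\|\le\frac32\|v-w\|\le\delta$. If $y\notin\Omega$, then $J_\gamma^{A_a}\pi=\pi$ and Step 4 give $\|J_\gamma^{A_a}x-Q_\gamma x\|\le\frac32\|w\|\le\delta$. This proves (i). □

*Proof of Theorem 4.1.* (a) Put $k'=\min\{k,\delta^{-2/9}\}$. The claim is that $\mathcal E(\mathcal M)\ge c(k')^{3/4}\delta^{1/2}$. If $d=\infty$, we work in a subspace of finite dimension large enough to leave $k'$ unchanged. If $k'<10\cdot2^{14}$, Lemma 4.6 suffices.

Otherwise, choose the largest $m\ge1$ such that $\theta=4^{-m}/32$ satisfies $\theta^2\ge10/k'$. Then $\theta^2<160/k'$ and $d\theta^2\ge10\log N$. Take $d_j=\lceil2^{-j-1}d\rceil$. Since $d\ge\theta^{-2}\ge2(m+1)$, we have $1+\sum d_j\le d$. Moreover,

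$$4(N+1)\sum_je^{-d_j\theta_j^2/2}\le4(N+1)\sum_jN^{-5\cdot2^{j-1}}\le8(N+1)N^{-5}\le1.$$

Let $h=c_0(k')^{3/2}\delta$, so that $h\le c_0\delta^{2/3}$. For a small absolute constant $c_0$, both $h\le\theta^2$ and (4.1) hold. Lemmas 4.5 and 4.7 give $\mathcal E(\mathcal M)\ge\sqrt h/8$.

(b) Apply Lemma 4.2 with $r=1$, $n_0=\lfloor\delta^{-2/3}\rfloor$, $\epsilon_n\le\delta$ and $M=6$. It gives $\|x_{n_0+1}-z\|\le(\sqrt{1+\kappa^2}+12)\delta^{1/3}$.

(c) Let $h=C_1k^{3/2}\delta$, where $C_1\ge1$ depends only on $\kappa$. If $h>1$, return $u$. Otherwise take $F(x)=\|x-u\|+2D(x)$, approximated by $\|x-u\|+2\|x-\Pi(x)\|$. By Lemma 4.3, the error is at most

$$2\omega(x)\le C(\delta/h)^{2/3}(h+D(x)).$$

This is at most $\eta(h+D(x))$ when $C_1$ is large. Lemma 4.4 completes the proof. □

The theorem also gives the optimal rate for polynomially vanishing errors, within the hypotheses of [19].

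**Corollary 4.8.** *Let $0<s\le\frac32$.*

(a) *Let Assumption 3.1 hold and $\|e_n\|\le n^{-s}$. Then (1.2), with $x_0=x_1=u$, $\gamma_n=1$, $\alpha_n=(n+1)^{-2s/3}$ and $\epsilon_n=n^{-s}$, satisfies $\|x_n-z\|\le Cn^{-s/3}$.*

(b) *Let $d=\infty$ and $N\ge2$. For every method with $N$ queries, there are $A\in\mathcal M$ and an oracle whose $n$-th error is at most $n^{-s}$, for $n\le N$, such that $\mathbb E\|\hat x-z\|\ge cN^{-s/3}$.*

*Proof.* For (a), use Lemma 4.2 with $r=2s/3$ and $M=6$. For (b), use Theorem 4.1(a) with $\delta=N^{-s}$. □

**Remark 4.9.** (a) Let $c$ be the constant in Theorem 4.1(a), and let $0<\Lambda<c\delta^{-1/6}$. Then accuracy $\Lambda\sqrt\delta$ requires $\log N\ge(c/\Lambda)^{4/3}d$. For small $\delta$, reaching the order $\sqrt\delta$ with a dimension-free constant thus takes exponentially many queries.

(b) Only queries are counted, and we make no claim about the running time of Algorithm 3.4. We have not optimized the exponent $24$ or the dependence on $\kappa$, and we do not claim that the lower bound is sharp for all smaller $N$.

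## 5. APPLICATION

We now consider the problem of finding the minimizer of a proper lower semicontinuous convex function $f$ that is nearest to $u$. Here inexact resolvents can be integrated to recover values of $\widehat f$. This improves the dependence on the dimension, but not the order $\delta^{1/3}$ in infinite dimension.

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, and for $2\le d\le\infty$,*

$$\mathcal E(\mathcal S)\ge c\min\{\delta^{1/3},k^{1/2}\delta^{1/2}\}.$$

*The reverse inequality holds, with $C$ in place of $c$, if $d<\infty$ and $N\ge C(d/\delta)^{24}$, or if $d=\infty$ and $N\ge\delta^{-2/3}$.*

The lower bound needs only one block.

**Lemma 5.2.** *Let $m=1$, $\theta_1=\theta\in(0,\frac12]$ and $0<h\le\frac12$. If $4\theta^2h+24h^{3/2}\le\delta$, then there are $Q_\gamma$ and $A_a\in\mathcal S$ that satisfy (i) and (ii) of Lemma 4.5 with $\rho=\sqrt h/2$. Moreover, $Q_\gamma$ maps $\mathbb R\times\{0\}$ into itself.*

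*Proof.* Put $W=\theta\rho$, $\mu=h/W^2$, $r_1=\sqrt{\rho^2+2W^2}$ and $r_2=\sqrt{\rho^2-W^2}$. On $E_1$, define

$$g_0(\xi)=\frac\mu2\|\xi\|^2,\qquad g_i(\xi)=g_0(\xi)-\frac\mu2\big(r_i-\|\xi-\rho a\|\big)_+^2\quad(i=1,2).$$

The function $s\mapsto s^2-(r_i-s)_+^2$ is convex and increasing on $[0,\infty)$, so $g_1$ and $g_2$ are convex. Also $0\le g_2-g_1\le\frac32h$. Put

$$\psi_i(t,\xi)=(t+g_i(\xi))_+^2,\qquad K_i=\{(t,\xi):t+g_i(\xi)\le\tfrac32h\},$$

and define

$$f_a=\psi_1+\iota_{K_2},\qquad f_0=\psi_0+\iota_{K_0},\qquad A_a=\partial f_a,\qquad Q_\gamma=J_\gamma^{\partial f_0}.$$

The minimizers of $f_a$ form the set $Z_a=\{t+g_1(\xi)\le0\}\subset K_2$. We have $f_a\ge\operatorname{dist}(\cdot,Z_a)^2$, so (1.3) holds with $\kappa=1$.

Next, $g_1(\rho a)=-h$, and $\partial g_1(\rho a)$ is the ball with center $\mu\rho a$ and radius $\mu r_1$. This ball contains $-\rho a/(1-h)$, because

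$$\mu(r_1-\rho)=\frac{2h}{r_1+\rho}\ge\frac{2h}{3\rho}\ge\frac{\rho}{1-h}.$$

Hence $u-(h,\rho a)$ is normal to $Z_a$ at $(h,\rho a)$. This point is therefore the nearest zero, and its distance from $u$ is at most one. This proves (ii) and $A_a\in\mathcal S$.

By rotational symmetry, the $E_1$-component of $Q_\gamma y$ is a multiple of that of $y$. In particular, $Q_\gamma$ preserves $\mathbb R\times\{0\}$. Let $y$ be $a$-typical. Then so is $x=(t,\xi)=Q_\gamma y$, and

$$\|\xi-\rho a\|^2\ge(\|\xi\|-W)^2+r_2^2.\tag{5.1}$$

Thus $g_2$ and $g_0$ have the same value and gradient at $\xi$. It follows that $x\in K_2$, and that $K_2$ and $K_0$ have the same normal cone at $x$. Consequently

$$x=J_\gamma^{A_a}\big(y+\gamma(\nabla\psi_1(x)-\nabla\psi_0(x))\big).$$

The two gradients coincide unless $\|\xi-\rho a\|<r_1$, in which case (5.1) gives $\|\xi\|\le3W$. Since $r_1-r_2\le2\theta W$, we then have, at $\xi$,

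$$0\le g_0-g_1\le2\theta^2h,\qquad\|\nabla g_1-\nabla g_0\|\le2h/\rho,\qquad\|\nabla g_0\|\le3h/W.$$

Using $t+g_1(\xi)\le\frac32h$, we conclude that

$$\|\nabla\psi_1(x)-\nabla\psi_0(x)\|\le4\theta^2h\Big(1+\frac{3h}W\Big)+\frac{6h^2}\rho\le4\theta^2h+24h^{3/2}\le\delta.$$

Nonexpansiveness of $J_\gamma^{A_a}$ now gives (i). □

*Proof of Theorem 5.1.* Put $k'=\min\{k,\delta^{-1/3}\}$, and reduce the lower bound to finite $d$ as before. If $k'<64$, use Lemma 4.6. Otherwise take $d_1=d-1$, $\theta^2=16/k'$ and $h=c_0k'\delta$, with $c_0$ a small absolute constant. Then $d_1\theta^2/2\ge4\log N$ and $4(N+1)N^{-4}\le1$. Lemmas 4.5 and 5.2 give $\mathcal E(\mathcal S)\ge\sqrt h/8$.

The upper bound $C\delta^{1/3}$ is Theorem 4.1(b). For the other upper bound, let $d<\infty$ and $A=\partial f$ with $\min f=0$. Put $h=C_1k\delta$ with $C_1\ge1$; as before, we may assume that $h\le1$. By (1.3), $D(x)\le(1+\kappa)\|x-J_1^Ax\|$, and therefore

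$$\frac{D(x)^2}{2(1+\kappa)^2}\le\widehat f(x)\le\frac{D(x)^2}2,\qquad\|\nabla\widehat f(x)\|\le D(x).$$

In particular, $\widehat f/h\ge2D-(b-2)h$. Thus $F(x)=\|x-u\|+\widehat f(x)/h$ satisfies the conditions on $F$ in Lemma 4.4.

To approximate $\widehat f(x)$ for $x\in B$, compute $w=\Pi(x)$. By Lemma 4.3,

$$\|x-w\|\le C(D(x)+\delta),\qquad0\le\widehat f(w)\le\tfrac12\omega(x)^2\le C\delta(D(x)+\delta).$$

Now approximate

$$\widehat f(x)-\widehat f(w)=\int_0^1\big\langle(I-J_1^A)(w+s(x-w)),\,x-w\big\rangle\,ds$$

by a Riemann sum with $\lceil1/\delta\rceil$ equally spaced queries. The error of the sum is at most $\delta\|x-w\|(1+\|x-w\|)$. So $F(x)$ is obtained to within $C(\delta/h)(h+D(x))$, which is at most $\eta(h+D(x))$ for large $C_1$. Lemma 4.4 gives $\mathcal E(\mathcal S)\le C\sqrt{k\delta}$. □

Finally, the iteration (1.2) started at $u$ does not benefit from low dimension.

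**Corollary 5.3.** *Let $H=\mathbb R^2$ and $0<\delta\le1$. There is $A\in\mathcal S$ with the following property. For every choice of $\alpha_n\in(0,1)$, $\beta_n\in\mathbb R$ and $\gamma_n\in(0,1]$, adaptive or not, there are errors with $\|e_n\|\le\delta$ such that (1.2), with $x_0=x_1=u$, satisfies $\|x_n-z\|\ge\delta^{1/3}/6$ for all $n$.*

*Proof.* Apply Lemma 5.2 with $E_1=\mathbb R$, $a=1$, $\theta^2=\delta^{1/3}/4$ and $h=\delta^{2/3}/9$. Every point of $\mathbb R\times\{0\}$ is $a$-typical. With $y_n=x_n+\beta_n(x_n-x_{n-1})$, choose

$$e_n=(1-\alpha_n)(Q_{\gamma_n}y_n-J^A_{\gamma_n}y_n).$$

By induction, all iterates lie on $\mathbb R\times\{0\}$ and $\|e_n\|\le\delta$. The second coordinate of $z$ is $\delta^{1/3}/6$. □
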